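# Contamination in Event Studies Is as Small as the Rollout Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** With staggered adoption and heterogeneous effects, the coefficients of a two-way fixed effects event study are contaminated by effects from other periods. We ask which distributions of adoption dates make this contamination disappear. When adoption is spread over a fixed fraction of the panel, we determine the worst-case bias of every identified contrast of the coefficients, up to constants that depend neither on the panel length $T$ nor on the never-treated share. The answer is a simple measure of the roughness of the cohort shares. For single-peaked shares, the bias at a fixed horizon is $O(1/T)$ under arbitrary bounded heterogeneity. For smooth shares, extrapolating the spurious pretrend lowers it to order $1/T^2$. For seasonal shares it can persist however many cohorts there are.

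## 1 Introduction

Dynamic treatment effects are commonly estimated by the coefficients $\mu_\ell$ in
$$Y_{i,t}=\alpha_i+\lambda_t+\sum_{\ell}\mu_\ell\mathbf 1\{t-E_i=\ell\}+\upsilon_{i,t},\tag{1}$$
where $E_i$ is the date at which unit $i$ adopts an absorbing treatment. Sun and Abraham (2021) showed that $\mu_\ell$ mixes cohort-specific effects from all relative periods, with weights that are nonlinear in the cohort shares. They explain how to compute the weights and expressly leave aside what determines their size. This leaves open whether a rollout with many cohorts makes the problem better or worse.

Our first goal is to settle this. Take the calendar dates at which ever-treated units are seen at relative period $\ell$, and the dates at which they are seen in the reference period. The total contamination of $\mu_\ell$ has the order of the distance between these two distributions, detrended and multiplied by the ever-treated share, plus the fraction of ever-treated units not seen at $\ell$. We prove matching upper and lower bounds, with or without never-treated units.

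It follows that in a long single-peaked rollout, the short-run coefficients of (1) converge to the interaction-weighted estimand of Sun and Abraham, uniformly over bounded heterogeneity. The effects themselves need not be smooth in any direction. Many small cohorts are not enough, however, because it is the shares that must vary slowly with the date.

Our second goal is to draw the consequences for practice. In a smooth rollout the spurious pretrend continues through the adoption date, so subtracting it removes the leading bias from the lags. We also extend the upper bound to binned specifications and to rollouts that are short relative to the panel.

Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the extensions, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Goldsmith-Pinkham, Hull and Kolesár (2024) and de Chaisemartin and D'Haultfœuille (2023) extend the decomposition of Sun and Abraham to several treatments, and bound the bias in terms of the regression weights. Shen et al. (2024) decompose (1) observation by observation. These results take the weights as computed inputs.

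The closest work is Bhowal (2026). That paper bounds the leakage of cohort-specific bins through the period effects, using the ratio of treated to never-treated units. It also shows that the contamination of (1) survives a never-treated group of any size. The two terms of our formula accord with these two findings. To our knowledge, no earlier result gives the order of the contamination in terms of the cohort shares, or shows that it can vanish at a fixed never-treated share.

The intuition that smooth calendar effects matter little over short horizons is familiar (see, e.g., Kleven, Landais and Søgaard, 2019). To apply it to (1), we must show that heterogeneity cannot make the fitted fixed effects diverge as $T$ grows. The exact collinearities among cohort, time and relative-time indicators are well understood (Holford, 1983; Borusyak, Jaravel and Spiess, 2024; Okubo, 2026). Our Lemma 3 is a quantitative version that is uniform in $T$. It is in the spirit of the stability theorems for additive functions of Hyers (1941) and Blum, Luby and Rubinfeld (1993).

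## 2 Event studies with many cohorts

The panel is balanced over $t=0,\dots,T$, and $n=T+1$. Adoption dates lie in $\{1,\dots,T,\infty\}$. Write
$$q=\Pr\{E_i=\infty\},\qquad s=1-q>0,\qquad p_e=\Pr\{E_i=e\mid E_i<\infty\},$$
with $p_e=0$ outside $\{1,\dots,T\}$. A cohort is a date with $p_e>0$. Let $I_\ell$ be the set of cohorts with $0\le e+\ell\le T$, and let $P_\ell=\sum_{e\in I_\ell}p_e$. We consider only relative periods with $P_\ell>0$.

Let $Y^\infty_{i,t}$ be the outcome without treatment. The cohort effects and the interaction-weighted estimand of Sun and Abraham are
$$CATT_{e,\ell}=E[Y_{i,e+\ell}-Y^\infty_{i,e+\ell}\mid E_i=e],\qquad \nu_\ell=\sum_{e\in I_\ell}\frac{p_e}{P_\ell}CATT_{e,\ell}.$$

### 2.1 Assumptions

**Assumption 1** (Parallel trends). $E[Y^\infty_{i,t}-Y^\infty_{i,0}\mid E_i]$ does not depend on $E_i$.

**Assumption 2** (No anticipation). $CATT_{e,\ell}=0$ for $\ell<0$.

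**Assumption 3** (Dispersed adoption). For a constant $\Lambda\geq1$,
$$\max_e p_e\le \Lambda/n\qquad\text{and}\qquad\sum_e\min(p_e,p_{e+1})\ge1/\Lambda .$$

Assumption 1 is maintained throughout. Assumption 3 concerns only the observed shares. Its first part spreads adoption over a fixed fraction of the dates, and its second part requires some adoption at consecutive dates. It allows gaps and very irregular shares. Every design with two consecutive cohorts satisfies it for some $\Lambda$.

### 2.2 Defining the size of contamination

Until Section 4, regression (1) contains every relative period except those excluded to avoid collinearity. A *contrast* is a vector $c=(c_\ell)$ with $\sum_\ell c_\ell=0$. If $q=0$, we also require $\sum_\ell \ell c_\ell=0$. When $q>0$ or Assumption 3 holds, the population value $c'\mu$ does not depend on the normalization.

Let $\delta_\ell$ denote a unit vector. If $q>0$ and period $-1$ is excluded, the reported $\mu_\ell$ corresponds to $c=\delta_\ell-\delta_{-1}$. If $q=0$ and a second lead $-K$ is excluded, it corresponds to
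$$c=\delta_\ell-\delta_{-1}+\frac{\ell+1}{K-1}(\delta_{-K}-\delta_{-1}).\tag{2}$$
In both cases $c'\nu=\nu_\ell$ under Assumption 2.

By Proposition 2 of Sun and Abraham, Assumption 1 gives $c'\mu=\sum_{e,\ell}\omega^c_{e,\ell}CATT_{e,\ell}$, with weights that depend only on the design.

**Definition 1.** The contamination of $c$ is
$$\mathcal B(c)=\sum_\ell\sum_{e\in I_\ell}\Big|\omega^c_{e,\ell}-c_\ell\frac{p_e}{P_\ell}\Big|.$$
The same sum over $\ell\ge0$ is $\mathcal B^+(c)$. For the reported coefficient $\mu_\ell$ we write $\mathcal B_\ell$ and $\mathcal B_\ell^+$.

Suppose that every cohort's effects lie within $H$ of a common path, which may be arbitrary. Then the largest possible value of $|c'\mu-c'\nu|$ is exactly $H\mathcal B(c)$. Under Assumption 2 it is $H\mathcal B^+(c)$. The quantity $\mathcal B(c)$ also bounds the total absolute weight on all periods outside the support of $c$.

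## 3 Contamination in the two-way fixed effects regression

The target $c'\nu$ puts the following net weights on cohort $e$ and on date $t\in\{0,\dots,T\}$:
$$u_e=\sum_{\ell:\,e\in I_\ell}c_\ell\frac{p_e}{P_\ell},\qquad v_t=\sum_\ell c_\ell\frac{p_{t-\ell}}{P_\ell}.$$
For a function $f$ of $t$, let $\tilde f$ be its residual from an unweighted regression on $(1,t)$. Define the *imbalance*
$$\Delta(c)=\sum_e|u_e|+s\sum_t|\tilde v_t| .$$

### 3.1 The size of contamination under parallel trends only

**Proposition 1.** *Under Assumptions 1 and 3, there is a constant $C$ depending only on $\Lambda$ such that, for every $T$, every $q\in[0,1)$ and every contrast $c$,*
$$C^{-1}\Delta(c)\le\mathcal B(c)\le C\,\Delta(c).$$

The first term of $\Delta$ reflects the change in cohort composition across horizons, and never-treated units do not reduce it. The second reflects calendar imbalance and is proportional to the ever-treated share.

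For a single coefficient, the relevant quantity is the total variation distance between the adoption date and its shift,
$$d_k=\tfrac12\sum_{e\in\mathbb Z}|p_{e+k}-p_e|.$$

**Proposition 2.** *Let Assumptions 1 and 3 hold and put $k=|\ell+1|$. There is a constant $C$ depending only on $\Lambda$ such that:*

*(a) If $q>0$, then $C^{-1}s\,d_k-Ck/n\le\mathcal B_\ell\le C(s\,d_k+k/n)$.*

*(b) If $q=0$, then $\mathcal B_\ell\le Ck\,d_1$, whichever second lead is excluded.*

*(c) If $e\mapsto p_e$ is single-peaked, then $\mathcal B_\ell\le Ck/n$ in both cases.*

In a single-peaked rollout, therefore, the coefficients at all horizons $o(T)$ are asymptotically uncontaminated. Proposition 1 also identifies an exact case.

**Proposition 3.** *Let Assumption 1 hold, let $q>0$, and suppose that two cohorts are consecutive. Then $\mathcal B_0=0$ if and only if $p_e\propto e(T+1-e)$ for $e=1,\dots,T$.*

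With these parabolic shares and Assumption 2, the impact coefficient equals $\nu_0$ for every $T$, every $q>0$ and every pattern of effects. Goldsmith-Pinkham, Hull and Kolesár (2024) noted the absence of contamination on impact in a three-period example.

### 3.2 The size of contamination under parallel trends and no anticipation

The upper bounds carry over because $\mathcal B^+\le\mathcal B$. We do not claim that $\mathcal B^+$ always has the order of $\Delta$. However, the two vanish together, and the rate $1/T$ cannot be improved.

**Proposition 4.** *Consider designs with $T\to\infty$ that satisfy Assumptions 1–3 with a fixed $\Lambda$.*

*(a) For any fixed, finitely supported contrast, $\mathcal B^+(c)\to0$ if and only if $\Delta(c)\to0$. In particular, when $q>0$, $\mathcal B_\ell^+\to0$ if and only if $s\,d_{|\ell+1|}\to0$.*

*(b) Fix $\ell\ge0$. Suppose that $q>0$ and that there are $J$ consecutive cohorts of equal size, all seen at lag $\ell$. Then $\mathcal B^+_\ell\ge(1-o(1))\,s(\ell+1)/J$.*

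### 3.3 Intuition for the role of smoothness

Run regression (1) on the treatment effects alone. Heterogeneity leaks into the fitted cohort and time effects $\alpha_e$ and $\lambda_t$, and the normal equations give
$$c'\mu-c'\nu=-\sum_eu_e\alpha_e-\sum_tv_t\lambda_t.\tag{3}$$
If the shares vary slowly, periods $\ell$ and $-1$ involve nearly the same cohorts and dates, so the leaked terms nearly cancel.

Two things remain to be proved. The leaked terms must stay bounded at every date, although the number of regressors grows with $T$. Conversely, heterogeneity must be able to exploit any imbalance other than a linear trend. Both follow from one fact: if a sum of cohort, time and relative-time effects is small, then its time effect is nearly linear.

### 3.4 Using pretrends to reduce contamination

**Proposition 5.** *Let Assumption 1 hold and let $p_e\propto f(e/n)$, where $f$ is a $C^m$ density with compact support in $(0,1)$. Let $c$ be a fixed, finitely supported contrast with $\sum_\ell\ell^ic_\ell=0$ for $0\le i<m$ and $\sum_\ell\ell^mc_\ell\ne0$. Then $\mathcal B(c)$ is of exact order $sT^{-m}$ as $T\to\infty$.*

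Normalize $\mu_{-1}=0$ and consider
$$\mu_\ell+(\ell+1)\mu_{-2},\qquad\ell\ge0,$$
the distance of lag $\ell$ from the line through the last two leads. Under Assumption 2 its target is still $\nu_\ell$, and it has $m=2$. With never-treated units, $\mu_\ell$ itself has $m=1$. Extrapolating the pretrend thus improves the rate, even though trends are parallel and the pretrend is entirely spurious. Without never-treated units, the same contrast results from excluding periods $-1$ and $-2$.

Linear extrapolation is ordinarily motivated by violations of parallel trends (Dobkin et al., 2018; Rambachan and Roth, 2023). Proposition 5 gives it a separate justification. The cost in sampling variance can be substantial, and we do not study it here.

## 4 Alternative specifications and designs

Definition 1 also applies when relative periods are grouped into bins. The common path in its interpretation must then be constant within bins.

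**Proposition 6.** *Let Assumption 1 hold, let $-1$ be the only excluded period, and put $k=|\ell+1|$.*

*(a) Binned endpoints. Let Assumption 3 hold, with any $q\in[0,1)$. Bin the periods below $-K$ and those above $L$, where $1\le K,L\le n/(8\Lambda)$. Then $\mathcal B_\ell\le Cd_k$ for $-K\le\ell\le L$, with $C$ depending only on $\Lambda$.*

*(b) Arbitrary shares. Let $q>0$ and use no bins. Put $\kappa=\sum_{e'}p_{e'}\min_e(1-|e-e'|/n)$, with the minimum taken over cohorts. Then $\mathcal B_\ell\le Cd_k$, with $C$ depending only on lower bounds for $q$ and $\kappa$.*

*(c) An explicit constant. Let $q>0$, with arbitrary shares and bins. If $\{\ell\}$ is its own bin and $P_\ell=1$, then*
$$\mathcal B_\ell\le\frac12\Big(\frac{1-q}{q}\;n\sum_{e\in\mathbb Z}(p_{e+k}-p_e)^2\Big)^{1/2}.$$

In part (b), $\kappa\ge1/2$ whenever the rollout lasts at most half the panel.

## 5 Illustration

**A gradual rollout.** Take 120 monthly periods, $q=1/2$, and the triangular shares $p_e=(30-|e-60|)_+/900$. Proposition 6(c) gives $\mathcal B_\ell\le0.048\,|\ell+1|$ for $|\ell|\le30$. The bias on impact is below five percent of $H$, whatever form the heterogeneity takes.

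**A seasonal rollout.** Let $T$ be even, let $p_e\propto2+(-1)^e$ on $\{1,\dots,T\}$, and fix $q\in(0,1)$. Assumption 3 holds with $\Lambda=4$. Here $d_k\to1/2$ for odd $k$, and $d_k=O(k/T)$ for even $k$. So $\mu_0,\mu_2,\dots$ remain contaminated in the limit, even under Assumption 2, while $\mu_1,\mu_3,\dots$ do not. Comparing each lag with a lead of the same season restores the rate $1/T$.

**A short panel.** The hospitalization example of Sun and Abraham has $T=4$, $q=0$, cohorts of sizes 252, 176, 163 and 65, and excluded periods $-1$ and $-4$. Lemma 1 gives
$$\mathcal B_0\ge\sum_e|u_e|=\tfrac23\big(1-\tfrac{65}{656}\big)\approx0.60.$$
This design is far from the regime in which contamination vanishes.

## 6 Conclusions

In a dispersed rollout, the contamination of an event study is governed by the roughness of the cohort shares and by the change in composition across horizons. Long and regular rollouts protect the coefficients near the adoption date against all bounded heterogeneity. Short panels, seasonal adoption and distant horizons carry no such guarantee, and heterogeneity-robust estimators remain necessary there. Our results concern estimands in balanced panels. Apart from Proposition 6(c), their constants are not meant for numerical use.

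## References

Bhowal, S. (2026). What staggered difference-in-differences summaries estimate: Aggregation, binning, and composition. arXiv:2612.31780.

Blum, M., M. Luby and R. Rubinfeld (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47.

Borusyak, K., X. Jaravel and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. *Review of Economic Studies* 91.

de Chaisemartin, C. and X. D'Haultfœuille (2023). Two-way fixed effects and differences-in-differences estimators with several treatments. *Journal of Econometrics* 236.

Dobkin, C., A. Finkelstein, R. Kluender and M. Notowidigdo (2018). The economic consequences of hospital admissions. *American Economic Review* 108.

Erdős, P., J. Pach, R. Pollack and Z. Tuza (1989). Radius, diameter, and minimum degree. *Journal of Combinatorial Theory B* 47.

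Goldsmith-Pinkham, P., P. Hull and M. Kolesár (2024). Contamination bias in linear regressions. *American Economic Review* 114.

Holford, T. (1983). The estimation of age, period and cohort effects for vital rates. *Biometrics* 39.

Hyers, D. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* 27.

Kleven, H., C. Landais and J. Søgaard (2019). Children and gender inequality: Evidence from Denmark. *American Economic Journal: Applied Economics* 11.

Okubo, S. (2026). Panel conditioning in fixed-effects models: Identification and bias propagation. arXiv:2609.28871.

Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90.

Shen, Z., A. Chattopadhyay, Y. Lin and J. Zubizarreta (2024). An anatomy of event studies. arXiv:2410.17399.

Sun, L. and S. Abraham (2021). Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. *Journal of Econometrics* 225. arXiv:1804.05785.

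## Appendix A. Notation and properties of additive arrays

An *array* is a function of a cohort $e$ and a date $t\in\{0,\dots,T\}$. Functions of $e$, $t$ or $t-e$ alone are viewed as arrays. The inner product and the norms $\|\cdot\|_j$ give cell $(e,t)$ probability $p_e/n$. Unless stated otherwise, $C$ denotes a constant that depends only on $\Lambda$ and may change between lines.

We use four elementary facts.

**(F1)** Under Assumption 3, $1-P_\ell\le\Lambda\min(|\ell|,|\ell+1|)/n$. This follows by counting the adoption dates at which period $\ell$ is not seen.

**(F2)** In any design and for any $t$, the cohorts with $P_{t-e}<\varepsilon$ have total share at most $2\varepsilon$. Indeed, $P_{t-e}\ge\sum_{e'\le e}p_{e'}$ if $e\le t$, and $P_{t-e}\ge\sum_{e'\ge e}p_{e'}$ if $e>t$.

**(F3)** For $c=\delta_\ell-\delta_{-1}$ and $k=|\ell+1|$, we have $\sum_e|u_e|=2(1-P_\ell)\le2d_k$ and $\sum_t|v_t|\le2d_k$. Both inequalities follow from $1-d_k=\sum_{t=0}^T\min(p_{t-\ell},p_{t+1})$.

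**(F4)** If $\sum_\ell c_\ell=0$, then $\sum_tv_t=0$ and $\sum_ttv_t=\sum_\ell\ell c_\ell+\sum_eeu_e$. The formula for the regression slope gives $\sum_t|v_t-\tilde v_t|\le6|\sum_ttv_t|/n$. Also, the projection matrix onto $(1,t)$ has entries of size at most $4/n$, so $\|\tilde f\|_j\le5\|f\|_j$ for $j=1,2$.

**Normal equations.** Put $\tau(e,t)=CATT_{e,t-e}$. In a balanced panel, the population regression depends on outcomes only through their cohort means. By Assumption 1, the untreated means are absorbed by the fixed effects. Setting the never-treated intercept to zero, the coefficients therefore minimize
$$s\|\tau-r\|_2^2+q\|\lambda\|_2^2,\qquad r(e,t)=\alpha_e+\lambda_t+\mu_{t-e}.$$
Because the fit is an orthogonal projection,
$$s\|r\|_2^2+q\|\lambda\|_2^2\le s\|\tau\|_2^2.\tag{A1}$$

Since $t=e+(t-e)$, an affine function can be moved from $\lambda$ into $\alpha$ and $\mu$ without changing $r$. If $q>0$, minimization therefore forces $\lambda=\tilde\lambda$. If $q=0$, we choose this normalization. We also take $\sum_ep_e\alpha_e=0$. These choices do not affect contrasts, and by Lemma 3 they make the solution unique when $q>0$ or Assumption 3 holds.

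The normal equations are
$$\mu_\ell=\nu_\ell-P_\ell^{-1}\sum_{e\in I_\ell}p_e(\alpha_e+\lambda_{e+\ell}),\tag{A2}$$
$$\alpha_e=\frac1n\sum_t\big(\tau(e,t)-\mu_{t-e}\big),\tag{A3}$$
$$\lambda_t=s\sum_ep_e\big(\tau(e,t)-\mu_{t-e}\big).\tag{A4}$$
Equation (A2) gives (3).

**Lemma 1.** *For an identified contrast $c$ there is an array $z=a_e+b_t+\phi_{t-e}$ such that $c'\mu-c'\nu=\langle z,\tau\rangle$ for all $\tau$. It is orthogonal to all functions of $t-e$, and*
$$\frac{p_e}{n}\sum_tz(e,t)=-u_e,\qquad \bar z_t:=\sum_ep_ez(e,t)=-nv_t-\frac qs\,b_t.\tag{A5}$$
*Consequently $\mathcal B(c)=\|z\|_1\ge\sum_e|u_e|$ and $\mathcal B^+(c)=\|z\mathbf 1_{t\ge e}\|_1$.*

*Proof.* Adjoin a never-treated row whose cells have weight $q/(sn)$. The contrast is a linear functional of the projection of the outcome onto the span of the regressors. It is therefore the inner product with some member $W$ of that span. This member equals $a_e+b_t+\psi_{t-e}$ on the cohorts and $b_t$ on the extra row.

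The inner products of $W$ with the indicators of cohort $e$, date $t$ and relative period $\ell$ are $0$, $0$ and $c_\ell$. The functional $c'\nu$ is represented by $nc_{t-e}/P_{t-e}$ on the cohorts and zero on the extra row. Its inner products with the same indicators are $u_e$, $v_t$ and $c_\ell$. Let $z$ be the difference of the two representers on the cohorts. ∎

**Lemma 2.** *Let $j\in\{1,2\}$ and let $f$ be defined on an interval $I$ of $m$ integers. Put*
$$\rho(h)=\min_\gamma\Big(\sum_{t,\,t+h\in I}|f_{t+h}-f_t-\gamma|^j\Big)^{1/j}.$$
*Suppose that $\rho\le\eta$ on a set $A\subseteq\{0,\dots,\lfloor m/2\rfloor\}$ that contains $0$ and $1$ and has at least $\theta m$ elements. Then $f$ is within $C_\theta\eta$ of an affine function in $\ell^j(I)$, where $C_\theta$ depends only on $\theta$.*

*Proof.* Take $I=\{0,\dots,m-1\}$ and $D=\max A$. The set $A$ has $|A|-1\ge\theta m/2$ distinct residues modulo $D$, so $\theta m/2\le D\le m/2$. After subtracting a linear function from $f$, we may assume that $\gamma=0$ attains $\rho(D)$. Let $g$ be the $D$-periodic function that agrees with $f$ on $\{0,\dots,D-1\}$. Telescoping in steps of $D$ shows that $f$ is within $(m/D)\eta$ of $g$.

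Let $\sigma(h)$ be the $\ell^j(\mathbb Z/D)$ norm of $g_{t+h}-g_t$. If $h\in A$ and $0\le t<D$, then $t+h\in I$. This difference is therefore within $(1+2m/D)\eta$ of a constant. It has mean zero on $\mathbb Z/D$, so $\sigma(h)\le2(1+2m/D)\eta$.

The Cayley graph of $\mathbb Z/D$ with generators $\pm A$ is connected, because $1\in A$. We bound its diameter by a standard argument (see Erdős et al., 1989). Along a shortest path, the translates $x+A$ at every third vertex $x$ are disjoint. The path therefore has length at most $3D/(|A|-1)\le3/\theta$.

Since $\sigma$ is even and subadditive, $\sigma(h)\le C_\theta\eta$ for every $h$. Averaging over $h\in\mathbb Z/D$ shows that $g$ is within $C_\theta\eta$ of its mean on one period. At most $2/\theta+1$ periods cover $I$. ∎

**Lemma 3.** *Let $r=\alpha_e+\lambda_t+\mu_{t-e}$ with $\sum_ep_e\alpha_e=0$, and let $j\in\{1,2\}$.*

*(a) In any design, $\|\alpha\|_j\le4\kappa^{-1}\|r-\lambda\|_j$, with $\kappa$ as in Proposition 6.*

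*(b) If Assumption 3 holds and $\lambda=\tilde\lambda$, then $\|\alpha\|_j+\|\lambda\|_j\le C\|r\|_j$.*

*Proof.* (a) Cohorts $e$ and $e'$ share $n-|e-e'|$ relative periods. At each of these, their values of $r-\lambda$ differ by $\alpha_e-\alpha_{e'}$. Hence
$$\kappa\min_x\|\alpha-x\|_j^j\le\sum_{e,e'}p_ep_{e'}\Big(1-\frac{|e-e'|}n\Big)|\alpha_e-\alpha_{e'}|^j\le2^j\|r-\lambda\|_j^j .$$
Since $\alpha$ has mean zero, $\|\alpha\|_j\le2\min_x\|\alpha-x\|_j$.

(b) Put $r_e=(\sum_t|r(e,t)|^j)^{1/j}$ and $\eta=n^{1/j}\|r\|_j$, so that $\sum_ep_er_e\le\eta$. For cohorts $e$ and $e+h$,
$$r(e+h,t+h)-r(e,t)=\lambda_{t+h}-\lambda_t+\alpha_{e+h}-\alpha_e.\tag{A6}$$
Thus $\rho(h)\le r_e+r_{e+h}$ for $f=\lambda$. Averaging over consecutive cohorts with weights $\min(p_e,p_{e+1})$ gives $\rho(1)\le2\Lambda\eta$.

The cohorts with $r_e\le2\eta$ have share at least $1/2$, so there are at least $n/(2\Lambda)$ of them. One half of $\{1,\dots,T\}$ contains at least $n/(4\Lambda)$ of them. Let $A$ consist of their distances from the earliest one, together with $1$. Lemma 2 places $\lambda$ within $C\|r\|_j$ of an affine function in $\|\cdot\|_j$. By (F4), $\|\lambda\|_j\le C\|r\|_j$.

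Finally, $n-|e-e'|\ge\min(e',n-e')$, and this minimum exceeds $n/(4\Lambda)$ for cohorts $e'$ of total share at least $1/2$. So $\kappa\ge1/(8\Lambda)$, and (a) bounds $\alpha$. ∎

## Appendix B. Proofs of the propositions

### Proof of Proposition 1

*Upper bound.* Let $\|\tau\|_\infty\le1$. By (A1) and Lemma 3, $\|\alpha\|_1+\|\lambda\|_1\le C\|\tau\|_2$. Since $p_e\le\Lambda/n$, equation (A2) gives
$$|\mu_\ell|\le|\nu_\ell|+C\|\tau\|_2/P_\ell.\tag{B1}$$
Let $M=\max_\ell|\mu_\ell|$, and let $M_0$ be the same maximum over periods with $P_\ell\ge1/(8\Lambda)$. By (B1), $M_0\le C$.

Each cohort is seen at $n$ consecutive relative periods, including $0$. At least $n/(2\Lambda)$ of them satisfy $|\ell|\le n/(2\Lambda)$, and these have $P_\ell\ge1/2$ by (F1). Equation (A3) then gives
$$\|\alpha\|_\infty\le1+M_0+\Big(1-\frac1{2\Lambda}\Big)M.$$
Equation (A4) and (F2) with $\varepsilon=1/(8\Lambda)$ give
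$$\|\lambda\|_\infty\le1+M_0+\frac{M}{4\Lambda}.$$
By (A2),
$$M\le1+\|\alpha\|_\infty+\|\lambda\|_\infty\le3+2M_0+\Big(1-\frac1{4\Lambda}\Big)M,$$
so $M\le C$.

Equations (A3) and (A4) now yield $\|\alpha\|_\infty\le C$ and $\|\lambda\|_\infty\le Cs$. Because $\lambda=\tilde\lambda$, we may replace $v$ by $\tilde v$ in (3). Hence $|c'\mu-c'\nu|\le C\Delta(c)$. Taking the supremum over $\tau$ proves the bound.

*Lower bound.* Rewrite the array of Lemma 1 as $z=a'_e+\tilde b_t+\phi'_{t-e}$ with $\sum_ep_ea'_e=0$. Lemma 3 gives $\|\tilde b\|_1\le C\|z\|_1$. Detrending (A5),
$$s\sum_t|\tilde v_t|\le5s\|\bar z\|_1+q\|\tilde b\|_1\le C\|z\|_1 .$$
Also $\sum_e|u_e|\le\|z\|_1=\mathcal B(c)$. ∎

### Proof of Proposition 2

Let $c=\delta_\ell-\delta_{-1}$. Extended by zero, $v$ differs from $p_{t-\ell}-p_{t+1}$ by $2(1-P_\ell)$ in $\ell^1(\mathbb Z)$. By (F1) and (F3), $\sum_e|u_e|\le Ck/n$. Hence $|\sum_ttv_t|\le Ck$, and (F4) gives
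$$|\Delta(\delta_\ell-\delta_{-1})-2s\,d_k|\le Ck/n.\tag{B2}$$
Proposition 1 now gives (a).

For (b), note that $\Delta$ is a seminorm on vectors that sum to zero, that $d_k\le kd_1$, and that $d_1\ge\max_ep_e\ge1/n$. Apply (B2) to the two terms of (2), and then use Proposition 1. For (c), single-peaked shares have $d_1=\max_ep_e\le\Lambda/n$. ∎

### Proof of Proposition 3

Assumption 3 holds for some $\Lambda$, so $\mathcal B_0=0$ if and only if $\Delta(\delta_0-\delta_{-1})=0$. Here $u=0$ and $v_t=p_t-p_{t+1}$. The function $v$ is affine on $\{0,\dots,T\}$ exactly when $p$ is quadratic on $\{0,\dots,T+1\}$. Since $p_0=p_{T+1}=0$, the claim follows. ∎

### Proof of Proposition 4

In this proof, constants may also depend on the fixed contrast, and $n$ is large.

(a) By Proposition 1 and (B2), it suffices to show that $\eta:=\mathcal B^+(c)\to0$ implies $\|z\|_2\to0$. Put $V=nv$. Facts (F1) and (F4) give
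$$\|V\|_\infty\le C,\qquad\sum_eu_e^2/p_e\le C/n,\qquad\Big|\sum_ttv_t\Big|\le C.$$
Write $z=a'+\tilde b+\phi'$ as before. Lemma 3 gives $\|a'\|_2+\|\tilde b\|_2\le C\|z\|_2$. By Lemma 1,
$$\|z\|_2^2=-\sum_eu_ea'_e-\langle V,\tilde b\rangle-\frac qs\|\tilde b\|_2^2\le Cn^{-1/2}\|z\|_2+|\langle V,\tilde b\rangle|.\tag{B3}$$
We show that $\tilde b$ is nearly affine except at early dates, where $V$ is small.

Put $r_e=\sum_{t\ge e}|z(e,t)|$, so that $\sum_ep_er_e=n\eta$. For cohorts $e<e+h$, identity (A6) applied to $z$ gives a constant $\gamma$ with
$$\sum_{t=e}^{T-h}|\tilde b_{t+h}-\tilde b_t-\gamma|\le r_e+r_{e+h}.\tag{B4}$$

*Late dates.* Let $I$ consist of the last $m=\lfloor n/(2\Lambda^2)\rfloor$ dates. The cohorts in $I$ have share at most $1/(2\Lambda)$. The weights $\min(p_e,p_{e+1})$ with $e\notin I$ therefore sum to at least $1/(2\Lambda)$, and (B4) gives $\rho(1)\le Cn\eta$ for $\tilde b$ on $I$, with $j=1$.

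The cohorts before $I$ with $r_e\le4n\eta$ have share at least $1/4$. Some block of $\lfloor m/2\rfloor$ consecutive dates thus contains at least $m/C$ of them. By (B4) and Lemma 2, there is an affine $f$ such that $g=\tilde b-f$ satisfies $\|g\mathbf 1_I\|_1\le C\eta$. Since $f$ is affine, $m\ge n/C$ and $\eta\le\|z\|_2$, we also have
$$\|f\|_\infty\le C\|f\mathbf 1_I\|_1\le C\|z\|_2 .$$
It follows that $\|g\|_2\le C\|z\|_2$ and $|\langle V,f\rangle|\le C\|z\|_2/n$.

*Middle dates.* Fix $\varepsilon\in(0,1/2)$, and let $t_0$ be the first date with $\sum_{e\le t_0}p_e\ge\varepsilon$. This date precedes $I$. The cohorts $e\le t_0$ with $r_e\le2n\eta/\varepsilon$ have share at least $\varepsilon/2$. By the same block argument, two of them lie at a distance $h$ with $\varepsilon n/C\le h\le m/2$. By (B4), for some $\gamma'$,
$$\sum_{t=t_0}^{T-h}|g_{t+h}-g_t-\gamma'|\le4n\eta/\varepsilon.$$
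At least $m/2$ terms have both dates in $I$. So $|\gamma'|\le C\eta/\varepsilon$, and the sum without $\gamma'$ is at most $Cn\eta/\varepsilon$.

Every date $t\ge t_0$ reaches $I$ in at most $C/\varepsilon$ steps of length $h$. Each step and each endpoint is used by at most $C/\varepsilon$ starting dates. Therefore $\|g\mathbf 1_{t\ge t_0}\|_1\le C\eta/\varepsilon^2$.

*Early dates.* Since $c$ has fixed finite support, $\sum_{t<t_0}|v_t|\le C(\varepsilon+1/n)$. For large $n$ this gives $\|V\mathbf 1_{t<t_0}\|_2\le C\sqrt\varepsilon$.

Substituting $\tilde b=f+g\mathbf 1_{t\ge t_0}+g\mathbf 1_{t<t_0}$ into (B3) yields
$$\|z\|_2^2\le C\sqrt\varepsilon\,\|z\|_2+C\eta/\varepsilon^2.$$
Hence $\limsup\|z\|_2^2\le C\varepsilon$, and $\varepsilon$ is arbitrary.

(b) Let $\bar e$ be the last cohort, let $S=\{\bar e,\dots,\bar e+\ell\}$, and take $\tau(e,t)=\mathbf 1_S(t)$. This satisfies Assumption 2 and has $\|\tau\|_2\le Cn^{-1/2}$ and $|\nu_{\ell'}|\le C/(nP_{\ell'})$. By (B1) and the bound $M\le C$, every $\ell'$ satisfies
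$$|\mu_{\ell'}|\le C\min(1,\,n^{-1/2}/P_{\ell'}).$$
Equation (A4) and (F2) with $\varepsilon=n^{-1/4}$ give $\lambda_t=s(\mathbf 1_S(t)+O(n^{-1/4}))$ uniformly in $t$. Here $u=0$ and $v=(\mathbf 1_S-\mathbf 1_{S-J})/J$. By (3), the bias is $-(1+o(1))\,s(\ell+1)/J$. ∎

### Proof of Proposition 5

For large $n$, Assumption 3 holds with a fixed $\Lambda$, and $P_\ell=1$ on the support of $c$. Thus $u=0$. By Taylor's theorem, uniformly in $t$,
$$v_t=n^{-m-1}\big(\beta f^{(m)}(t/n)+o(1)\big),\qquad\beta=\frac{(-1)^m}{m!}\sum_\ell\ell^mc_\ell\ne0 .$$
Hence $n^m\sum_t|\tilde v_t|$ converges to $|\beta|$ times the $L^1[0,1]$ norm of the detrended $f^{(m)}$. The function $f^{(m)}$ vanishes near $0$ but not identically, so it is not affine and the limit is positive. Apply Proposition 1. ∎

### Proof of Proposition 6

With bins, we restrict $\mu$ to be constant on each bin, treat $\{-1\}$ as a bin, and normalize $\alpha$ and $\lambda$ to have mean zero. Equations (A1), (A3) and (A4) remain valid. Equation (A2) holds for singleton bins, so (3) holds for $c=\delta_\ell-\delta_{-1}$. By (F3), parts (a) and (b) follow once we bound $\|\alpha\|_\infty$ and $\|\lambda\|_\infty$ for $\|\tau\|_\infty\le1$.

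(a) Let $\gamma$ be the least squares slope of $\lambda$ and let $e^*=\sum_eep_e$. Then
$$r=\big[\alpha_e+\gamma(e-e^*)\big]+\tilde\lambda_t+\big[\mu_{t-e}+\gamma(t-e+e^*-T/2)\big].$$
By Lemma 3, each of the three terms has $L^1$ norm at most $C\|r\|_1$.

By (F1), each end bin contains at least $n/(4\Lambda)\ge2$ consecutive periods with $P_{\ell'}\ge1/2$. Since $\mu$ is constant there, the third term gives $n|\gamma|\le C\|r\|_1$. Hence
$$\|\alpha\|_1+\|\lambda\|_1+\|\mu\|_1\le C\|r\|_1\le C.$$
The first inequality also shows that the solution is unique. The two end coefficients are bounded because their bins have probability at least $1/(8\Lambda)$. The other coefficients are bounded by (A2), since their periods have $P_{\ell'}\ge1/2$. Equations (A3) and (A4) then bound $\alpha$ and $\lambda$.

(b) By (A1) and Lemma 3(a), $\|\alpha\|_1\le4\kappa^{-1}(1+q^{-1/2})$. Substituting (A2) into (A4) and using (F2) gives, for every $\varepsilon>0$,
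$$q\|\lambda\|_\infty\le2+\|\alpha\|_1/\varepsilon+2\varepsilon\|\alpha\|_\infty.$$
Substituting (A2) into (A3) gives $\alpha=Q\alpha+\xi$, where $\|\xi\|_\infty\le2+\|\lambda\|_\infty$ and $Q$ is the stochastic matrix
$$Q(e,e')=\frac1n\sum_{\ell':\,e,e'\in I_{\ell'}}\frac{p_{e'}}{P_{\ell'}}\ \ge\ p_{e'}\Big(1-\frac{|e-e'|}n\Big).$$
The rows of $Q$ share mass at least $\kappa$, which is Doeblin's condition. So $Q$ multiplies the range of a vector by at most $1-\kappa$. Since $\alpha$ has mean zero,
$$\|\alpha\|_\infty\le2(2+\|\lambda\|_\infty)/\kappa.$$
Taking $\varepsilon=q\kappa/8$ bounds both norms.

(c) The proof of Lemma 1 applies with functions of $t-e$ replaced by functions that are constant on bins. Since $P_\ell=1$, we have $u=0$. With $V=nv$,
$$\mathcal B_\ell^2\le\|z\|_2^2=\langle\bar z,b\rangle=-\langle V,b\rangle-\frac qs\|b\|_2^2\le\frac s{4q}\|V\|_2^2=\frac{s\,n}{4q}\sum_e(p_{e+k}-p_e)^2 .$$
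∎
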